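# T-SUMO: Tracked-Subspace Moment Orthogonalization Pays Only for Rank-$r$ Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank optimizers keep their state in an $r$-dimensional subspace, yet their convergence guarantees charge for the gradient noise in all $mn$ entries of a layer. We show that this cost is avoidable for the leading part of the gradient. Our method, T-SUMO, replaces the subspace selection of the SUMO optimizer by a streaming iteration and keeps $O((m+n)r)$ state. It drives the top-$r$ norm of the gradient below $\varepsilon$ with leading sample complexity $O(L\Delta\sigma^2\log((m+n)/r)/\varepsilon^4)$, where $\sigma^2$ involves only the $r$ largest eigenvalues of the noise covariance. The proof needs no reversibility, spectral gap, bounded noise or large batches. For approximately low-rank gradients the bound extends to the Frobenius norm. Under isotropic noise on square layers, it improves the total-variance rate by a factor of order $n/(r\log(2n/r))$. We prove a lower bound for all algorithms that matches the top-$r$ rate, logarithm included. We also show that SUMO and constant-step SGD cannot attain this rate.

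## 1 Introduction

Projecting gradients onto a small subspace is now a common way to fit language-model training into limited memory [1, 2]. For a layer $W\in\mathbb R^{m\times n}$ with $m\ge n$, the SUMO optimizer of Refael, Smorodinsky, Tirer and Lindenbaum [1] takes the $r$ leading left singular vectors of a stochastic gradient. It maintains a moment in their span and steps along the orthogonalized moment. Its main theorem states that, for smooth bounded losses and reversible layers, a gradient of Frobenius norm at most $\varepsilon$ is reached in $O(\varepsilon^{-4})$ steps. (The tolerance in [1] is on the squared norm, so the exponent there is 2.) The constant in its proof depends on the fraction $\alpha$ of gradient energy outside the leading directions.

Later work obtains this order for closely related methods without reversibility [3–5]. However, these guarantees depend on the total noise variance $\sigma_F^2$, as that of SGD does. Those of [3, 5] hold for an arbitrary subspace, so they give no credit for finding a good one. We ask whether a good subspace can be learned in low memory, and whether it saves samples.

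To state the question precisely, recall that an optimizer can be viewed as steepest descent in a norm [6]. Let $s_1\ge s_2\ge\cdots$ denote singular values. Rank-$r$ steps lead to two norms, which we treat together under one symbol:

$$
\|A\|_\diamond=\frac1{\sqrt r}\sum_{i\le r}s_i(A)\quad\text{(orthogonalized)},\qquad
\|A\|_\diamond=\Big(\sum_{i\le r}s_i(A)^2\Big)^{1/2}\quad\text{(normalized)}.
$$

In both cases $\|A\|_\diamond=\max_{D\in\mathcal D}\langle A,D\rangle$. In the first, $\mathcal D$ consists of the rank-$r$ matrices whose nonzero singular values equal $1/\sqrt r$, which are SUMO's directions up to scale. In the second, it consists of the matrices of rank at most $r$ and unit Frobenius norm.

We first show that selecting the subspace from one gradient can force SUMO to pay for the total variance. We then show that a streaming iteration captures a constant fraction of $\|\nabla f\|_\diamond$ while the weights move. This gives our convergence theorem, which we complement with a matching lower bound. Table 1 summarizes the comparison.

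**Table 1.** Leading sample complexities. Here $\Delta$ is the initial gap, $L\le\beta$ are smoothness constants, and $\ell=\log(17(m+n)/r)$. For isotropic noise, $\sigma^2=r\sigma_F^2/n$.

| Method | Norm | Gradient structure | Samples |
|---|---|---|---|
| SUMO [1] | Frobenius | reversible layers | $O(\varepsilon^{-4})$ |
| PMRC [3] | nuclear in the subspace, Frobenius outside | none | $O(\varepsilon^{-4})$, depending on $\sigma_F$ |
| SGD, PreFira [5] | Frobenius | none | $O(\beta\Delta\sigma_F^2\varepsilon^{-4})$ |
| **T-SUMO, both versions** | $\diamond$ | none | $O(L\Delta\sigma^2\ell\,\varepsilon^{-4})$ |
| **T-SUMO, normalized** | Frobenius | tail fraction $\alpha$ | $O(L\Delta\sigma^2\ell\,(1-\alpha)^{-2}\varepsilon^{-4})$ |
| **Any algorithm** | $\diamond$ | none | $\Omega(L\Delta\sigma^2\log(n/r)\,\varepsilon^{-4})$ |

## 2 Related Work

**Low-rank gradient optimization.** He et al. [7] showed that noise can capture the subspace of GaLore [2] and prevent convergence. The closest result to ours concerns PMRC [3], which combines an orthogonalized subspace moment with a residual step and converges at rate $T^{-1/4}$. DRAM [4] adds random directions and proves a nuclear-norm rate that degrades with the fraction of space they cover. PreFira [5] attains the SGD rate for arbitrary projections under almost surely bounded stochastic gradients. All three measure noise by its total variance.

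**Subspace tracking.** Online PCA has already been used to update the projector of an optimizer [8, 9]. We know of no resulting stationarity bound that is free of the total variance. Oja's iteration [10] has been analyzed for independent samples with a common mean [11–13], including rectangular matrices [12]. Our samples are adaptive, have a drifting mean, and need only second moments.

We borrow three ideas. The first is to compare progress with the growth of a matrix product [11]. The second is to draw one random step size for a whole run, as in the online PCA algorithm of [14]. The third is to bound a matrix product through analytic continuation in a scalar parameter, as in [15].

**Moment orthogonalization.** Muon [16] orthogonalizes a full-size moment. Our treatment of the moment error follows the analysis of normalized momentum in [17].

**Lower bounds.** Without structure, $\beta\Delta\sigma_F^2/\varepsilon^4$ is optimal in the Frobenius norm [18]. Tight nuclear-norm bounds appear in [19]. Our lower bound uses a chain, as in [18], and hides each link among many coordinates to obtain the logarithm. Our example against SUMO combines the decoy noise of [7] with the idea behind the SGD lower bound of [20].

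## 3 Method and Main Results

### 3.1 Theoretical Motivation: a stream of gradients finds the subspace that one gradient misses

Let $1\le r\le n\le m$, $d=m+n$ and $\ell=\log(17d/r)$. Write

$$
\|A\|_{(k)}=\sum_{i\le k}s_i(A),\qquad \mathcal H(A)=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}.
$$

At step $t$ we observe one stochastic gradient $G_t=A_t+N_t$, where $A_t=\nabla f(W_t)$. Let $\mathbb E_t$ denote expectation given the past. Fix either version of $\|\cdot\|_\diamond$ and assume the following.

- **(A1)** The loss is $\beta$-smooth in the Frobenius norm, and $f(W_0)-\inf f\le\Delta$. The constant $L\in(0,\beta]$ satisfies $\|\nabla f(W+uD)-\nabla f(W)\|_\diamond\le L|u|$ for all $W$, $u\in\mathbb R$ and $D\in\mathcal D$.
- **(A2)** For some $\Gamma>0$, $\|\nabla f(W)\|_{\rm op}\le\Gamma$ for all $W$.
- **(A3)** $\mathbb E_tN_t=0$, $\ \mathbb E_t\|N_t\|_F^2\le\sigma_F^2$, and $C_t=\mathbb E_t[\mathcal H(N_t)^2]$ satisfies $\sqrt r\,\|C_t\|_\diamond\le\sigma^2$.

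A $\beta$-smooth loss with $|f|\le M$, as assumed in [1], satisfies (A1) and (A2) with $L=\beta$, $\Delta=2M$ and $\Gamma=2\sqrt{\beta M}$. All proofs are in Appendix A.

**Remark 3.1 (The size of $\sigma$).** The diagonal blocks of $C_t$ are $\mathbb E_tN_tN_t^\top$ and $\mathbb E_tN_t^\top N_t$. If $C_t\preceq vI$, we may take $\sigma^2=rv$. For uncorrelated entries of equal variance, this gives $\sigma^2=r\sigma_F^2/n$. In the orthogonalized version, $\sigma^2=2\sigma_F^2$ is always admissible.

The original selection rule does not benefit from small $\sigma$, even when every gradient it meets has rank one.

**Proposition 3.2 (One-gradient selection pays for the width).** Let $b$ be a power of two and $m=n=b+r+1$. Suppose that $0<\varepsilon^2<v$, $\varepsilon^2\le\beta\Delta/8$, and

$$
T\le\min\Big\{b^2,\ \frac{\beta\Delta\, bv}{80\,\varepsilon^4}\Big\}.
$$

Consider SUMO with exact truncated SVD and no weight decay, with any momentum, any refresh schedule, and any constant step sizes for its two update terms. There is a problem satisfying (A1)–(A3), with $L=\beta$, $\Gamma=\sqrt{\beta\Delta}$ and $\sigma^2=rv$, on which $\nabla f(W_t)$ has rank one and operator norm at least $\varepsilon/2$ for all $t<T$. The same holds for constant-step SGD.

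We therefore select the subspace from $K$ consecutive gradients. Given $\tau>0$, draw independently:

- a uniformly distributed $Z_0\in\mathbb R^{d\times r}$ with orthonormal columns;
- a number $x$ uniform on $[2\tau,3\tau]$;
- an index $\iota$ uniform on $\{0,\dots,K-1\}$.

With $\operatorname{GS}$ denoting Gram–Schmidt, iterate

$$
Z_{t+1}=\operatorname{GS}\big(Z_t+x^{-1}\mathcal H(G_t)Z_t\big).\tag{1}
$$

Output an orthonormal $Q\in\mathbb R^{m\times r}$ whose range contains the columns of the upper $m\times r$ block of $Z_\iota$.

**Lemma 3.3 (Tracking a drifting gradient).** Assume (A2) and (A3). Let $W_0$ be fixed and let $W_1,\dots,W_{K-1}$ be chosen adaptively. Suppose $(Z_0,x,\iota)$ is independent of these points and their stochastic gradients. Put $A=A_0$ and $\delta=\frac1K\sum_{t<K}\mathbb E\|A_t-A\|_\diamond$. If $\tau\ge24\Gamma$, then

$$
\mathbb E\|Q^\top A\|_\diamond\ \ge\ \frac12\|A\|_\diamond-14\delta-\frac{3\sigma^2}{\sqrt r\,\tau}-\frac{\tau\sqrt r\,\ell}{K}.
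$$

The coefficient of the drift $\delta$ is independent of the dimension. This allows the optimizer to keep moving while the next subspace is learned.

### 3.2 Method

T-SUMO runs in epochs of length $K$. We retain the block numbering of [1] and use no weight decay.

- **Block 1 (Tracked subspace selection).** Iteration (1) runs during each epoch and supplies the basis for the next. The delay provides the independence required by Lemma 3.3.
- **Block 1.1 (Moment transport).** As in SUMO, the moment is projected into the new basis.
- **Block 2 (Low-rank steepest descent).** For a thin SVD $M=U\Sigma V^\top$ with $r$ columns, the orthogonalized version uses $\operatorname{dir}(M)=UV^\top/\sqrt r$. The normalized version uses $M/\|M\|_F$, or any matrix of unit Frobenius norm if $M=0$.
- **Block 3 (Norm-growth limiter).** The directions have constant norm, so this block never acts.
- **Block 4 (Weight update).** The residual gradient has its own step size, as in [3].

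**Algorithm 1: T-SUMO**

> **Input:** $W_0$, rank $r$, epoch length $K$, number of epochs $J$, and parameters $\mu,\eta,\eta',\tau$.
>
> Set $M=0$ and choose any orthonormal $Q_0\in\mathbb R^{m\times r}$. For $j=0,\dots,J-1$:
>
> 1. Draw fresh $(Z,x,\iota)$.
> 2. For $t=jK,\dots,jK+K-1$, query $G_t$ and do the following.
>    - If $t-jK<\iota$, set $Z\leftarrow\operatorname{GS}(Z+x^{-1}\mathcal H(G_t)Z)$.
>    - Set $M\leftarrow\mu M+(1-\mu)Q_j^\top G_t$ and $O_t=\operatorname{dir}(M)$.
>    - Set $W_{t+1}=W_t-\eta Q_jO_t-\eta'(I-Q_jQ_j^\top)G_t$.
> 3. Form $Q_{j+1}$ from the upper block of $Z$, and set $M\leftarrow Q_{j+1}^\top Q_jM$.

The state matrices hold $2(m+n)r$ numbers, twice as many as in SUMO. Each step costs $O(mnr)$ operations.

**Theorem 3.4 (Convergence of T-SUMO).** Assume (A1)–(A3), and let $\varepsilon>0$ and $T=JK$, where

$$
J\ge\max\{2,\ L\Delta/\varepsilon^2\},\qquad K\ge\max\{16,\ \min(\sigma^2,\sigma_F^2)/\varepsilon^2\}.
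$$

Choose

$$
\mu=1-\frac{16}K,\qquad \eta=\frac{\varepsilon}{LK},\qquad \tau=\max\Big\{24\Gamma,\frac{\sigma^2}{\sqrt r\,\varepsilon}\Big\},\qquad
0\le\eta'\le\bar\eta:=\min\Big\{\frac{L}{\beta^2K},\frac{\varepsilon}{\beta\sigma_F\sqrt K}\Big\}.
$$

**(i)** If also $K\ge\ell\max\{\sigma^2/\varepsilon^2,\ 24\sqrt r\,\Gamma/\varepsilon\}$, then

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f(W_t)\|_\diamond\le1000\,\varepsilon .
$$

Consequently, for $\varepsilon^2\le L\Delta$, the number of stochastic gradients needed for accuracy $\varepsilon$ is

$$
O\Big(\frac{L\Delta\sigma^2\ell}{\varepsilon^4}+\frac{L\Delta\sqrt r\,\Gamma\ell}{\varepsilon^3}+\frac{L\Delta}{\varepsilon^2}\Big).\tag{2}
$$

**(ii)** If $L=\beta$ and $\eta'=\bar\eta$, then

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f(W_t)\|_F\le58\rho\,\varepsilon+11\,\varepsilon\max\Big\{1,\frac{\sigma_F^2}{K\varepsilon^2}\Big\}^{1/4},
$$

where $\rho=\sqrt r$ in the orthogonalized version and $\rho=1$ in the normalized version.

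Part (i) is the improvement: (2) does not involve $\sigma_F$, and its only explicit dependence on the layer size is through $\ell$. Part (ii) recovers the known Frobenius rate $O(\beta\Delta\sigma_F^2/\varepsilon^4)$ for the normalized version. In the low-rank regime that motivates SUMO, part (i) also controls the Frobenius norm.

**Corollary 3.5 (Approximately low-rank gradients).** Suppose the iterates satisfy $\sum_{i>r}s_i(A_t)^2\le\alpha\|A_t\|_F^2$ with $\alpha<1$. The normalized version attains $\frac1T\sum_{t<T}\mathbb E\|\nabla f(W_t)\|_F\le\varepsilon$ with leading sample complexity

$$
O\Big(\frac{L\Delta\sigma^2\ell}{(1-\alpha)^2\varepsilon^4}\Big).
$$

The orthogonalized version does so with an additional factor $r^2$. In either case, a uniformly chosen iterate has $\|\nabla f\|_F\le2\varepsilon$ with probability at least $1/2$.

The leading term of (2) cannot be improved, even with unlimited memory.

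**Theorem 3.6 (Optimality).** There are absolute constants $c,C>0$ such that the following holds for both norms. Suppose

$$
\sigma\ge C\varepsilon,\qquad L\Delta\ge C\varepsilon^2,\qquad \Gamma\ge C\varepsilon/\sqrt r,\qquad n/r\ge(L\Delta\sigma^2/\varepsilon^4)^C .
$$

Consider any randomized algorithm making at most $c\,L\Delta\sigma^2\log(n/r)/\varepsilon^4$ stochastic gradient queries. There is a problem satisfying (A1)–(A3), with $\beta=L$ and some finite $\sigma_F$, on which its output satisfies $\mathbb E\|\nabla f(\widehat W)\|_\diamond\ge\varepsilon$.

**Remark 3.7 (Comparison).** For layers of bounded aspect ratio, (2) matches Theorem 3.6 up to an absolute constant once $\varepsilon\le\sigma^2/(\sqrt r\,\Gamma)$. On the problems of Proposition 3.2, let the width $n$ grow with all other parameters fixed. SUMO and SGD then need $\Omega(n)$ samples to bring the operator norm of the gradient below $\varepsilon/2$. T-SUMO does so in expectation with $O(\log n)$ samples.

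## 4 Discussion

With a tracked subspace, the cost of making the leading part of the gradient small is governed by the noise in $r$ directions. In the regime of Remark 3.7, rank-$r$ state is as sample-efficient for this task as unlimited memory.

The results have several limits. The gain in the Frobenius norm requires approximately low-rank gradients, and some such condition is unavoidable by [18]. We bound the average gradient norm, as [3, 4] do, whereas [1] states its bound for the average squared norm. We treat one weight matrix; several layers can be placed in a block-diagonal matrix with a shared rank budget. We do not claim that the $\varepsilon^{-3}$ term in (2) is necessary. The constants are not optimized, and we report no experiments.

## Appendix A. Proofs of Section 3

### Proof of Proposition 3.2

Let $\eta'$ be the residual step size, or the SGD step size. Split the diagonal of $W$ into blocks of sizes $1,r,b$, and call the last block $Y$.

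Products of a cyclic shift and a diagonal matrix formed from a row of a Hadamard matrix give $b^2$ orthogonal $b\times b$ matrices $B_i$. They are pairwise orthogonal in the Frobenius inner product. Put $y_i=\langle Y,B_i\rangle/\sqrt b$ and $s=\sqrt{bv}/2$. Start at $W_0=0$ and define

$$
f(W)=\frac\Delta2\sin\frac{2u(W)}\Delta,\qquad u(W)=\varepsilon W_{11}+\sum_{i\le T}\psi(y_i),
$$

with $\psi$ chosen below. The noise is $\pm\sqrt v\,\operatorname{diag}(0,I_r,B_i/2)$ with a fair random sign. Here $i$ is the first index with $y_i=0$, or $i=1$ if there is none. Thus $C_t\preceq vI$.

Suppose the gradient is a multiple of $e_1e_1^\top$ of norm at most $\varepsilon<\sqrt v$. Then the truncated SVD selects the $r$ middle rows, on which $f$ does not depend. As long as this holds, SUMO acts on $(W_{11},Y)$ exactly as SGD does.

*Case $\eta'\ge\pi^2\varepsilon^2/(\beta s^2)$.* Take $\psi(y)=\eta'\varepsilon^2\sin^2(\pi y/(2\eta's))$. By induction, at time $t$ we have $W_{11}=-t\eta'\varepsilon$, the coordinates $y_1,\dots,y_t$ equal $\pm\eta's$, and the others vanish. Indeed, at such a point $u=0$ and every $\psi'(y_i)=0$, so $\nabla f=\varepsilon e_1e_1^\top$.

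*Case $\eta'<\pi^2\varepsilon^2/(\beta s^2)$.* Take $\psi=0$. Then $|u(W_t)|\le T\eta'\varepsilon^2\le\Delta/2$. The gradient is $\varepsilon\cos(2u/\Delta)e_1e_1^\top$, whose norm is at least $\varepsilon\cos1>\varepsilon/2$.

In both cases, everywhere,

$$
\|\nabla^2u\|\le\beta/2,\qquad \|\nabla u\|_F^2\le\varepsilon^2+\frac{T\pi^2\varepsilon^4}{4s^2}\le\frac{\beta\Delta}4.
$$

Hence $\|\nabla^2f\|\le\beta/2+(2/\Delta)(\beta\Delta/4)=\beta$ and $\|\nabla f\|_F\le\sqrt{\beta\Delta}$. The initial gap is $\Delta/2$. ∎

### An auxiliary lemma

Before proving Lemma 3.3, we record an inequality of Poisson–Jensen type. It turns upper bounds on a polynomial at complex points into a lower bound at a random real point. Put $\zeta_y=1/(\tau+\mathrm iy)$ and $\kappa=\log(3/2)$.

**Lemma A.1.** There is a bounded function $\omega\ge0$, depending only on $\tau$, with $\int_{\mathbb R}\omega(y)\operatorname{Re}\zeta_y\,dy=(3-\kappa)/\tau$, such that every real polynomial $q$ with $q(0)=1$ satisfies

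$$
\frac1\tau\int_{2\tau}^{3\tau}\log|q(1/x)|\,dx\ \ge\ \frac3\tau q'(0)-\int_{\mathbb R}\omega(y)\log|q(\zeta_y)|\,dy .
$$

*Proof.* Let $P_u(y)=u/(\pi(u^2+y^2))$ be the Poisson kernel, and let $\bar P$ be its average over $u\in[\tau,2\tau]$. Set $\omega=3/(\pi\tau)-\bar P$. This is nonnegative because $\bar P\le1/(\pi\tau)$. The stated integral follows from $\int\operatorname{Re}\zeta_y\,dy=\pi$ and $\int P_u(y)\operatorname{Re}\zeta_y\,dy=1/(\tau+u)$.

Write $q(\zeta)=\prod_j(1+a_j\zeta)$, and put

$$
\phi(y)=\log|q(\zeta_y)|,\qquad \nu_j=\max\{0,-\tau-\operatorname{Re}a_j\}.
$$

The function $\phi$ is integrable. Its singularities are logarithmic, and it is $O(y^{-2})$ at infinity because $q'(0)$ is real.

For $\operatorname{Re}z\ge0$, the Poisson formula gives $\int P_u(y)\log|\mathrm iy+z|\,dy=\log|u+z|$. The left side is unchanged when $\operatorname{Re}z$ changes sign. Therefore

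$$
\int P_u\phi=\sum_j\log\frac{\big|\,u+|\tau+\operatorname{Re}a_j|+\mathrm i\operatorname{Im}a_j\big|}{u+\tau}.\tag{3}
$$

Multiply by $u$ and let $u\to\infty$. Dominated convergence gives

$$
\frac1\pi\int\phi=\sum_j\big(|\tau+\operatorname{Re}a_j|-\tau\big)=q'(0)+2\sum_j\nu_j.\tag{4}
$$

Comparing (3) with $q(1/(\tau+u))$ factor by factor gives

$$
\log\Big|q\Big(\frac1{\tau+u}\Big)\Big|\ge\int P_u\phi-\sum_j\log\frac{u+\nu_j}{|u-\nu_j|}.\tag{5}
$$

For $\nu\ge0$, the average of $\log\frac{u+\nu}{|u-\nu|}$ over $u\in[\tau,2\tau]$ is at most $6\nu/\tau$. If $\nu\le\tau/2$, the integrand is at most $4\nu/\tau$. Otherwise we bound it by $\sqrt{2\nu/|u-\nu|}$, using $\log(1+z)\le\sqrt z$. The average is then at most $4\sqrt{\nu/\tau}\le6\nu/\tau$.

Averaging (5) thus gives the lower bound $\int\bar P\phi-\frac6\tau\sum_j\nu_j$. Substituting (4) proves the claim. ∎

### Proof of Lemma 3.3

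Fix $k\le r$. Put $X_t=\mathcal H(G_t)$ and $S_t=\mathbb E_tX_t^2=\mathcal H(A_t)^2+C_t$, and define

$$
D_k=\sum_{t<K}\mathbb E\|A_t-A\|_{(k)},\qquad V_k=\sum_{t<K}\mathbb E\|S_t\|_{(k)},\qquad \Lambda_k=\sum_{i\le k}\log\frac{4d}i .
$$

The nonzero eigenvalues of $\mathcal H(E)$ are $\pm s_i(E)$. Ky Fan's principle therefore gives $|\operatorname{tr}(Y^*\mathcal H(E)Y)|\le\|E\|_{(k)}$ for every orthonormal $Y\in\mathbb C^{d\times k}$.

Let $U\in\mathbb R^{d\times k}$ hold eigenvectors for the $k$ largest eigenvalues of $\mathcal H(A)$. Set

$$
B(\zeta)=(I+\zeta X_{K-1})\cdots(I+\zeta X_0),\qquad q(\zeta)=\det(U^\top B(\zeta)U).
$$

Then $q$ is a real polynomial with $q(0)=1$ and $q'(0)=\sum_t\operatorname{tr}(U^\top X_tU)$. Hence

$$
\mathbb E\,q'(0)\ge K\|A\|_{(k)}-D_k.\tag{6}
$$

**Step 1: volume growth.** Write $\operatorname{vol}(Y)=\det(Y^*Y)^{1/2}$, so that $|\det(U^\top Y)|\le\operatorname{vol}(Y)$. The factors of $B(\zeta)$ are invertible for every nonreal $\zeta$ and for all but finitely many real $\zeta$.

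For such $\zeta$ and an orthonormal $Y_0$, define $Y_{t+1}=\operatorname{GS}((I+\zeta X_t)Y_t)$. Then $\operatorname{vol}(B(\zeta)Y_0)=\prod_t\operatorname{vol}((I+\zeta X_t)Y_t)$. The inequality $\log\det(I+E)\le\operatorname{tr}E$ gives

$$
\log\operatorname{vol}(B(\zeta)Y_0)\le\sum_{t<K}\Big[\operatorname{Re}\zeta\,\operatorname{tr}(Y_t^*X_tY_t)+\frac{|\zeta|^2}2\operatorname{tr}(Y_t^*X_t^2Y_t)\Big].\tag{7}
$$

The matrix $Y_t$ is determined before $G_t$ is drawn. In expectation we may therefore replace $X_t$ by $\mathcal H(A_t)$ and $X_t^2$ by $S_t$.

**Step 2: complex points.** Take $Y_0=U$ and $\zeta=\zeta_y$ with $y\ne0$. The right side of (7) is then a majorant of $\log|q(\zeta_y)|$. Since $|\zeta_y|^2=\operatorname{Re}\zeta_y/\tau$, its expectation is at most

$$
\operatorname{Re}\zeta_y\,\Big(K\|A\|_{(k)}+D_k+\frac{V_k}{2\tau}\Big).\tag{8}
$$

Its expected absolute value is $O(\operatorname{Re}\zeta_y)$ uniformly in $y$. This justifies exchanging expectation with integration against $\omega$.

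**Step 3: real points.** Continue (1) for all $K$ steps, and let $Y_t$ be the first $k$ columns of $Z_t$. These follow the recursion of Step 1 with $\zeta=1/x$. Write $B=B(1/x)$ and factor $B^\top U=\widetilde UR$ with $\widetilde U$ orthonormal. Then $|\det R|=\operatorname{vol}(B^\top U)\ge|q(1/x)|$, so

$$
\operatorname{vol}(BY_0)\ge|\det(U^\top BY_0)|\ge|q(1/x)|\,|\det(\widetilde U^\top Y_0)|.
$$

The matrix $Y_0$ is uniform and independent of $\widetilde U$. Represent it by orthonormalizing a Gaussian matrix. The product formula for Gaussian Gram determinants gives

$$
-\mathbb E_{Y_0}\log\det(\widetilde U^\top Y_0)^2=\sum_{i\le k}\big(\mathbb E\log\chi^2_{d-i+1}-\mathbb E\log\chi^2_i\big)\le\Lambda_k .
$$

Here concavity gives $\mathbb E\log\chi_j^2\le\log j$ and $\mathbb E\log\chi_i^2\ge\log i+\mathbb E\log\chi_1^2\ge\log(i/4)$.

Let $Q^{(t)}$ be the basis that is output if $\iota=t$. The upper block of $Y_t$ lies in its range, so

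$$
\operatorname{tr}(Y_t^\top\mathcal H(A)Y_t)=\operatorname{tr}\big(Y_t^\top\mathcal H(Q^{(t)}Q^{(t)\top}A)Y_t\big)\le\|Q^{(t)\top}A\|_{(k)}.
$$

Using (7), $x\ge2\tau$ and the uniformity of $\iota$, we obtain

$$
\mathbb E\log|q(1/x)|\le\frac{K\,\mathbb E\|Q^\top A\|_{(k)}+D_k}{2\tau}+\frac{V_k}{8\tau^2}+\frac{\Lambda_k}2.\tag{9}
$$

**Step 4: comparison.** The polynomial $q$ is independent of $x$. Lemma A.1, (6) and (8) give

$$
\mathbb E\log|q(1/x)|\ge\frac3\tau\big(K\|A\|_{(k)}-D_k\big)-\frac{3-\kappa}\tau\Big(K\|A\|_{(k)}+D_k+\frac{V_k}{2\tau}\Big).
$$

Combine this with (9), multiply by $2\tau$, and use $\kappa>3/8$:

$$
K\,\mathbb E\|Q^\top A\|_{(k)}\ge\tfrac34K\|A\|_{(k)}-13D_k-\frac{3V_k}\tau-\tau\Lambda_k.\tag{10}
$$

**Step 5: summing over ranks.** We may assume $A\ne0$. For $i\le r$, take $w_i=1/\sqrt r$ in the orthogonalized version and $w_i=s_i(A)/\|A\|_\diamond$ in the normalized version. Put $w_{r+1}=0$. The weights are nonincreasing and have unit Euclidean norm. For every matrix $E$,

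$$
\sum_{k\le r}(w_k-w_{k+1})\|E\|_{(k)}=\sum_{i\le r}w_is_i(E)\le\|E\|_\diamond,
$$

with equality for $E=A$. Since $\sum_{i\le r}\log^2(r/i)\le r\int_0^1\log^2u\,du=2r$, we also have

$$
\sum_{k\le r}(w_k-w_{k+1})\Lambda_k\le\sqrt r\,\big(\log(4d/r)+\sqrt2\big)\le\sqrt r\,\ell .
$$

Finally, $\|S_t\|_\diamond\le2\Gamma\|A_t\|_\diamond+\sigma^2/\sqrt r$. Summing (10) with weights $(w_k-w_{k+1})/K$ gives

$$
\mathbb E\|Q^\top A\|_\diamond\ge\tfrac34\|A\|_\diamond-13\delta-\frac{6\Gamma}\tau(\|A\|_\diamond+\delta)-\frac{3\sigma^2}{\sqrt r\,\tau}-\frac{\tau\sqrt r\,\ell}K .
$$

The lemma follows from $6\Gamma/\tau\le1/4$. ∎

### Proof of Theorem 3.4

In epoch $j$, write $s=jK$, $P=I-Q_jQ_j^\top$ and $A_t^\perp=PA_t$. Let $M_t$ be the moment used at step $t$, with $M_{-1}=0$. Define

$$
a_j=\mathbb E\|A_s\|_\diamond,\qquad c_j=\mathbb E\|Q_j^\top A_s\|_\diamond,\qquad m_j=\mathbb E\|M_{s-1}\|_\diamond,
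$$

$$
\delta_j=2\varepsilon+\beta\eta'\sum_{t=s}^{s+K-1}\mathbb E\|A_t^\perp\|_F,\qquad g^2=\frac1T\sum_{t<T}\mathbb E\|A_t^\perp\|_F^2,\qquad y=\frac{\eta'g^2}{\eta}.
$$

Bars on $a,c,m,\delta$ denote averages over $0\le j<J$.

**Step 1: drift.** Split each update into the residual step $W_t'=W_t-\eta'PG_t$ and the segment from $W_t'$ to $W_{t+1}$. Every point $W$ of this segment differs from $W_s$ by the accumulated residual steps and at most $K$ moves of length at most $\eta$ along $\mathcal D$. By (A1),

$$
\|\nabla f(W)-A_s\|_\diamond\le L\eta K+\beta\eta'\Big\|\sum_{u=s}^tPG_u\Big\|_F.\tag{11}
$$

The $PN_u$ are martingale differences, $L\eta K=\varepsilon$, and $\beta\eta'\sigma_F\sqrt K\le\varepsilon$. The right side of (11) therefore has expectation at most $\delta_j$. In particular, $\mathbb E\|A_t-A_s\|_\diamond\le\delta_j$ for $s\le t\le s+K$. Since $\beta^2\eta'K\le L$,

$$
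\bar\delta\le2\varepsilon+\beta\eta'Kg\le2\varepsilon+\sqrt{\varepsilon y}.\tag{12}
$$

**Step 2: moment error.** Let $\widetilde M$ be the transported moment at the start of the epoch. Transport does not increase $\|\cdot\|_\diamond$, and

$$
M_t=\mu^{t-s+1}\widetilde M+(1-\mu^{t-s+1})Q_j^\top A_s+(1-\mu)\sum_{u=s}^t\mu^{t-u}Q_j^\top(A_u-A_s+N_u).
$$

We have $\mathbb E_u\|Q_j^\top N_u\|_F^2\le\|C_u\|_{(r)}\le\sigma^2$, and this conditional variance is also at most $\sigma_F^2$. The noise term above thus has expected Frobenius norm at most $\min(\sigma,\sigma_F)\sqrt{1-\mu}\le4\varepsilon$. It follows that

$$
\mathbb E\|M_t-Q_j^\top A_s\|_\diamond\le\mu^{t-s+1}(m_j+c_j)+\delta_j+4\varepsilon,
\qquad m_{j+1}\le\mu^Km_j+c_j+\delta_j+4\varepsilon .
$$

Since $m_0=0$ and $\mu^K\le1/2$, we get $\bar m\le2(\bar c+\bar\delta+4\varepsilon)$. Since $\sum_{i\ge1}\mu^i\le K/16$, the moment error averaged over all steps is at most $\frac3{16}\bar c+\frac98(\bar\delta+4\varepsilon)$.

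The direction satisfies $\langle M_t,O_t\rangle=\|M_t\|_\diamond$ and $|\langle E,O_t\rangle|\le\|E\|_\diamond$ for all $E$. Hence $\langle E,O_t\rangle\ge\|E\|_\diamond-2\|M_t-E\|_\diamond$, and

$$
\frac1T\sum_{j<J}\sum_{t=s}^{s+K-1}\mathbb E\langle Q_j^\top A_s,O_t\rangle\ge\tfrac58\bar c-\tfrac94\bar\delta-9\varepsilon.\tag{13}
$$

**Step 3: descent.** The parameters satisfy $\beta\eta'\le1$ and $\beta\eta'^2\sigma_F^2\le\eta\varepsilon$. Smoothness gives

$$
\mathbb Ef(W_t')\le\mathbb Ef(W_t)-\tfrac{\eta'}2\mathbb E\|A_t^\perp\|_F^2+\tfrac12\eta\varepsilon .
$$

Integrating along the segment and using (11) gives

$$
\mathbb Ef(W_{t+1})\le\mathbb Ef(W_t')-\eta\,\mathbb E\langle Q_j^\top A_s,O_t\rangle+\eta\delta_j .
$$

Sum over $t$, divide by $\eta T$, and note that $\Delta/(\eta T)\le\varepsilon$. With (12) and (13),

$$
\tfrac58\bar c+\tfrac12y\le\tfrac{21}2\varepsilon+\tfrac{13}4\bar\delta\le17\varepsilon+\tfrac{13}4\sqrt{\varepsilon y}\le28\varepsilon+\tfrac14y .
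$$

Therefore

$$
\bar c\le45\varepsilon,\qquad y\le112\varepsilon,\qquad\bar\delta\le13\varepsilon.\tag{14}
$$

**Step 4: part (i).** The tracker randomness drawn in epoch $j$ does not affect the iterates or gradients of that epoch. We may therefore apply Lemma 3.3 conditionally on the history before the epoch. Its last two error terms total at most $4\varepsilon$. For $j\le J-2$,

$$
a_j\le2\,\mathbb E\|Q_{j+1}^\top A_{jK}\|_\diamond+28\delta_j+8\varepsilon\le2c_{j+1}+30\delta_j+8\varepsilon .
$$

Consequently $a_{j+1}\le a_j+\delta_j\le2c_{j+1}+31\delta_j+8\varepsilon$. Use the first bound for $a_0$ and the second for all later epochs. This gives $\bar a\le4\bar c+61\bar\delta+8\varepsilon$. By (14),

$$
\frac1T\sum_{t<T}\mathbb E\|A_t\|_\diamond\le\bar a+\bar\delta\le994\,\varepsilon .
$$

Taking the smallest admissible $J,K$ and rescaling $\varepsilon$ gives (2).

**Step 5: part (ii).** The matrix $Q_j^\top A_t$ has rank at most $r$, so

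$$
\|A_t\|_F\le\rho\|Q_j^\top A_t\|_\diamond+\|A_t^\perp\|_F.
$$

The average expectation is at most $\rho(\bar c+\bar\delta)+g\le58\rho\varepsilon+g$. For $L=\beta$ and $\eta'=\bar\eta$, (14) gives

$$
g^2=\eta y/\eta'\le112\,\varepsilon^2\max\{1,\ \sigma_F/(\varepsilon\sqrt K)\}.
$$

This proves (ii). ∎

### Proof of Corollary 3.5

The hypothesis gives $\|A_t\|_F\le\rho(1-\alpha)^{-1/2}\|A_t\|_\diamond$. Apply (2) with accuracy $\varepsilon\sqrt{1-\alpha}/\rho$, and then Markov's inequality. ∎

### Proof of Theorem 3.6

**Step 1: a chain with hidden links.** Fix the following functions.

- Let $h(0)=0$ and $h'(u)=\max\{-1,\min\{1,u\}\}$.
- Let $\varphi\ge0$ be smooth and nondecreasing, with $\varphi'=2$ on $[-1,1]$ and $\varphi'=0$ outside $[-2,2]$.
- Let $\chi:[0,\infty)\to[0,1]$ be smooth and nonincreasing, with $\chi(0)=1$ and $\chi=0$ on $[1/16,\infty)$.

The integers $J,D$ are chosen in Step 2. For $a\in[D]$, define

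$$
\mathcal C_a=\{z\in\mathbb R^D:z_a\ge1,\ z_i\le\tfrac14\text{ for }i\ne a\},\qquad g_a(z)=\chi(\operatorname{dist}(z,\mathcal C_a)^2).
$$

Because $\mathcal C_a$ is convex, $\nabla g_a$ is bounded and Lipschitz with absolute constants. Moreover, $\partial_ag_a\ge0$ and $\partial_ig_a\le0$ for $i\ne a$.

Say that $z$ *hits* $a$ if $\operatorname{dist}(z,\mathcal C_a)<1/4$. A vector hits at most one index. If it does not hit $a$, then $g_a$ and $\nabla g_a$ vanish there.

Draw $a_1,\dots,a_J$ independently and uniformly from $[D]$. For $z=(z_1,\dots,z_J)\in\mathbb R^{JD}$, put

$$
F_j(z)=\sum_{l\le J}\sum_{i\le D}h(z_{l,i})-\sum_{l\le j}g_{a_{l-1}}(z_{l-1})\,\varphi(z_{l,a_l}),
$$

where the factor $g_{a_0}$ is $1$. Let $F=F_J$ and $F_{J+1}=F$. Each block occurs in at most two terms of the second sum. Hence, for an absolute constant $c_1\ge1$, the function $F$ is $c_1$-smooth and

$$
F(0)-\inf F\le c_1J,\qquad\|\nabla F\|_\infty\le c_1,\qquad\|\nabla F_j-\nabla F_{j-1}\|_2\le c_1 .
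$$

We claim that

$$
z_J\notin\mathcal C_{a_J}\quad\Longrightarrow\quad\|\nabla F(z)\|_\infty\ge\tfrac14.\tag{15}
$$

Take the first $j$ with $z_j\notin\mathcal C_{a_j}$, so that the factor $g_{a_{j-1}}$ equals $1$. If $z_{j,i}>1/4$ for some $i\ne a_j$, the signs of $\nabla g_{a_j}$ give $\partial_{j,i}F\ge h'(z_{j,i})>1/4$. Otherwise $z_{j,a_j}<1$, and $\partial_{j,a_j}F\le h'(z_{j,a_j})-\varphi'(z_{j,a_j})\le-1$. This proves (15).

**Step 2: embedding.** Set

$$
J=\Big\lfloor\frac{L\Delta}{64c_1^2\varepsilon^2}\Big\rfloor,\qquad D=\Big\lfloor\frac n{rJ}\Big\rfloor,\qquad\lambda=\frac{8c_1\varepsilon}L,\qquad\nu=\frac\sigma{8\varepsilon}.
$$

Let $\mathcal E:\mathbb R^{JD}\to\mathbb R^{m\times n}$ place $r$ copies of each coordinate, divided by $\sqrt r$, on the diagonal. It is a Euclidean isometry, and $\|\mathcal Ez\|_\diamond=\|z\|_\infty$ for both norms. Define

$$
f(W)=8\varepsilon\lambda\,F(\mathcal E^*W/\lambda),\qquad W_0=0,
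$$

with noise $\sigma\mathcal E\xi$ for a fresh standard Gaussian vector $\xi$.

Then $\nabla f=8\varepsilon\,\mathcal E\nabla F$, the loss is $L$-smooth, and its gap is at most $\Delta$. Also $\|\nabla f\|_{\rm op}\le8c_1\varepsilon/\sqrt r$ and $C_t\preceq(\sigma^2/r)I$. Thus (A1)–(A3) hold. A query is equivalent to observing $\nabla F(z)+\nu\xi$.

Put $S=\lfloor\nu^2\log D/(16c_1^2)\rfloor$. For a sufficiently large constant $C$, the hypotheses ensure

$$
J\ge1,\qquad 4\le S\le\sqrt D,\qquad D\ge\max\{2^{32},\ 2J^2S,\ \sqrt{n/r}\}.
$$

Count the output as a final query, and suppose there are $T\le JS/2$ queries in all.

**Step 3: revealing one link at a time.** Consider a modified oracle that keeps a level $k$, initially $0$. On a query $z$, it raises $k$ by one if $k<J$ and $z_{k+1}$ hits $a_{k+1}$. It then answers $\nabla F_{k+1}(z)+\nu\xi$, using the updated level.

Call a query *lucky* if $z_l$ hits $a_l$ for some $l$ at least two above the level before the query. Until the first lucky query, the modified and true oracles agree, because all omitted terms have zero gradient.

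Under the modified oracle, a query made at level at most $l-2$ is independent of $a_l$. The probability of any lucky query is therefore at most $TJ/D\le1/4$.

**Step 4: the cost of one link.** Call phase $j$ *short* if level $j$ is reached within $S$ queries after level $j-1$. Condition on the algorithm's random seed, on $a_1,\dots,a_{j-1}$, and on all answers before the query that reached level $j-1$. The index $a_j$ is still uniform.

Compare two experiments producing the next $S$ queries. In the first, all intervening answers use $F_j$; this agrees with the modified oracle until $a_j$ is hit. In the second, they use $F_{j-1}$, so $a_j$ is hit with probability at most $S/D$.

By the chain rule for Gaussian observations, the relative entropy between the experiments is at most $Sc_1^2/(2\nu^2)\le(\log D)/32$. Apply data processing to the hitting event, together with the binary bound $\mathrm{kl}(p,p_0)\ge p\log(1/p_0)-\log2$. This gives

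$$
\Pr(\text{phase }j\text{ is short})\le\frac{(\log D)/32+\log2}{\log(D/S)}\le\frac18 .
$$

Reaching level $J$ within $JS/2$ queries requires at least $J/2$ short phases. By Markov's inequality, this has probability at most $1/4$.

With probability at least $1/2$, no query is lucky and level $J$ is not reached. The output then has $z_J\notin\mathcal C_{a_J}$, and (15) gives $\|\nabla f(\widehat W)\|_\diamond\ge2\varepsilon$. Hence $\mathbb E\|\nabla f(\widehat W)\|_\diamond\ge\varepsilon$ for some fixed choice of $a_1,\dots,a_J$.

Finally, $JS/2-1\ge c\,L\Delta\sigma^2\log(n/r)/\varepsilon^4$ for an absolute constant $c>0$, which completes the proof. ∎
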